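\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.5cm, right=1.5cm, top=1.5cm, bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fam}{\operatorname{fam}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{Near-Optimal State Estimation in Polynomial Time for Perturbed\\ Boolean Control Networks with Bounded In-Degree and Arbitrary Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal filter of a Boolean control network with $n$ genes propagates $2^n$ probabilities. This paper shows that a fixed amount of sensor redundancy removes this cost. Suppose that every gene has at most $K$ regulators in closed loop, that its activation probabilities lie in $[\delta,1-\delta]$, and that distinct ones differ by at least $\delta$. Out-degrees are unrestricted, and interactions need not be weak. If every gene is read by on the order of $K^2\log(1/\delta)$ independent sensors of fixed quality, then the centralized posterior of any $m$ genes can be sampled, with expected total variation error $\varepsilon$, in time polynomial in $m/\varepsilon$ after offline preprocessing. The bound does not depend on $n$, on the elapsed time or on the wiring. It yields a distributed filter whose error is within $\varepsilon$ of that of the best protocol with one exchange per step. Conversely, order $\log(1/\delta)$ sensors per gene are necessary for estimation from boundedly many readings, already for $K=2$. The proof combines an exchange of posterior samples with the hypergraph container method.
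\end{abstract}

\section{Introduction}

Kauffman \cite{Kauffman} modeled gene regulation by Boolean networks in which each gene responds to a few others. With inputs added, these become Boolean control networks (BCNs), and the semi-tensor product represents them as linear systems of dimension $2^n$ \cite{Cheng}. Randomness is usually introduced by flipping each gene with a small probability \cite{Shmulevich}.

For noisy measurements, the optimal estimator is the Boolean Kalman filter \cite{BragaNeto}. It has a multi-sensor version \cite{LiTang} and particle approximations \cite{Imani}. Yang and Huang \cite{YangHuang} ask for distributed estimation that exploits redundant sensors as well as centralized fusion does and that scales to large networks. Their consensus filter tracks the average of the local posteriors, which differs from the centralized posterior, and each node still stores $2^n$ numbers. The diffusion filter of Kayaalp et al.\ \cite{Kayaalp} also works on the full state space, and its guarantee is a bounded gap to the centralized filter.

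The guarantees we know that avoid the exponential dimension restrict the coupling or the graph. Factored and block filters \cite{BoyenKoller,RvH} are analyzed under mixing or weak interaction. Zhang and Gopalakrishnan \cite{ZG} show that weak noise on a Gibbs measure can be reversed locally, below a noise level that depends on the interaction graph. El Alaoui et al.\ \cite{EEGP} sample random field Ising models on lattices, and Galanis and \v{S}tefankovi\v{c} \cite{GS} sample low-temperature models of bounded degree by switching disagreement components. Regulatory networks, however, have hubs. A gene has few regulators, but one regulator may have thousands of targets. The interaction graph then has unbounded degree, and disagreement components can be large however accurate the sensors are.

This paper treats such networks. Under the three assumptions of Section 3 (bounded in-degree, perturbed and separated update rules, and sufficiently many sensors on every gene), the first two results below hold. The third concerns the number of sensors.
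\begin{enumerate}
\item The centralized posterior of any $m$ genes can be sampled to expected accuracy $\varepsilon$ in online time polynomial in $m/\varepsilon$, independently of $n$, of time and of all out-degrees (Theorem \ref{thm:main}). In particular, the full current state can be sampled in time polynomial in $n$.
\item With one exchange per step along regulatory links, every node estimates its own gene within $\varepsilon$ of the smallest error that any such protocol can attain. Total computation and traffic per step are linear in $n$ (Theorem \ref{thm:dist}).
\item For fixed $K\ge2$ and fixed sensor quality, the order $\log(1/\delta)$ of the number of sensors is optimal for estimators that use boundedly many readings (Theorem \ref{thm:lower}).
\end{enumerate}

Several tools are borrowed. Exchanging two samples on a disagreement cluster goes back to van den Berg \cite{vdB}, and it is used for weak Poincar\'e inequalities in \cite{GS}. Sampling by adding one site at a time follows \cite{EEGP}. Our rule for heavy sets and its weight analysis are adapted from the container algorithm of Campos and Samotij \cite{CS}, which is related to the sparsification lemma \cite{IPZ}. The lower bound uses the hidden community model studied by Montanari \cite{Montanari}. The new step is to run a container algorithm inside the disagreement exploration. This finds small exchangeable sets without a degree bound.

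Notations: For a configuration $x$ and a set $S$, $x_S$ is the restriction to $S$, and $x^S$ is $x$ with the bits in $S$ flipped. Total variation distance is $\|\cdot\|$, and $\osc f=\max f-\min f$. The symbol $\widetilde O$ hides constants depending only on $K,\delta$ and powers of $\log(2|J|/\varepsilon)$, where $J$ is the set of target sites.

\section{PRELIMINARIES}

\begin{definition}
The Bhattacharyya coefficient of a channel $H$ with binary input and finite output alphabet is $\beta(H)=\sum_y\sqrt{H(y|0)H(y|1)}$.
\end{definition}

It is multiplicative over independent sensors. For $r$ sensors that each flip the bit with probability $\varrho\in(0,1/2)$, it equals $(4\varrho(1-\varrho))^{r/2}$. We also use the standard inequality
\begin{equation}\label{eq:bc}
\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le 1-(q-q')^2/2,\qquad q,q'\in[0,1].
\end{equation}

Given an integer $K\ge1$ and $\delta\in(0,1/2]$, put
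\begin{equation}\label{eq:const}
\ell=K+1,\qquad \gamma=\frac{\delta^{K+2}}2,\qquad \alpha=\Bigl(\frac{\gamma}{96\ell^3}\Bigr)^2,\qquad \lambda=\alpha^{\ell},\qquad \beta_0=\Bigl(\frac\lambda4\Bigr)^4 .
\end{equation}
Thus $\ln(1/\beta_0)=O(K^2\ln(1/\delta))$.

\begin{definition}
Let $\A$ be a family of nonempty sets of size at most $\ell$. Its \emph{weight} is $w(\A)=\sum_{g\in\A}\alpha^{|g|}$. For a nonempty set $L$ and $s>|L|$, let
\[
\A_s(L)=\{g\setminus L:\ g\in\A,\ |g|=s,\ L\subset g\}.
\]
The set $L$ is \emph{$s$-heavy} if $w(\A_s(L))\ge1/(4\ell)$. To \emph{add} a family $\F$ to $\A$ means to delete every member of $\A$ that contains a member of $\F$, and then to include $\F$.
\end{definition}

\section{PROBLEM FORMULATION}

Consider the disturbed BCN
\begin{equation}
X_i(k+1)=f_i\bigl(X(k),U(k),W_i(k)\bigr),\qquad i=1,\dots,n,
\end{equation}
where $U(k)$ is a known input or a state feedback. The disturbances $W_i(k)$ and the initial values $X_i(0)$ are mutually independent. The \emph{regulators} of gene $i$ are the genes on which its closed-loop rule depends.

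A \emph{site} is a pair $v=(i,t)$, and $X_v=X_i(t)$. Sites are ordered by time and then by gene. The set $\pa(v)$ of parents consists of the regulators of $i$ at time $t-1$, and is empty for $t=0$. Let $\fam(v)=\pa(v)\cup\{v\}$ and
\[
q_v(x)=\Pp\bigl(X_v=1\mid X_{\pa(v)}=x_{\pa(v)}\bigr),\qquad P_v(x)=q_v(x)^{x_v}(1-q_v(x))^{1-x_v}.
\]
The sensors of gene $i$ jointly produce at time $t$ a \emph{reading} $Y_v$ with law $H_v(\cdot|X_v)$. Readings are conditionally independent given the trajectory.

\begin{assumption}\label{a1}
Every gene has at most $K$ regulators.
\end{assumption}
\begin{assumption}\label{a2}
For every site $v$, including those at time $0$, the values of $q_v$ lie in $[\delta,1-\delta]$, and any two distinct values of $q_v$ differ by at least $\delta$.
\end{assumption}
\begin{assumption}\label{a3}
$\beta(H_v)\le\beta_0$ for every site $v$.
\end{assumption}

\begin{remark}
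With a uniform initial state, Assumption \ref{a2} holds for arbitrary Boolean rules whose outputs are flipped with probabilities in $[\delta,(1-\delta)/2]$. Assumption \ref{a3} holds for $r$ bit-flip sensors per gene once $r\ge 2\ln(1/\beta_0)/\ln\frac1{4\varrho(1-\varrho)}$.
\end{remark}

A \emph{window} is a finite set $B$ of sites. Let $B^\circ=\{v\in B:\fam(v)\subseteq B\}$ and
\begin{equation}\label{eq:mu}
\mu_B(z)\ \propto\ \prod_{v\in B^\circ}P_v(z)\prod_{v\in B}H_v(Y_v|z_v),\qquad z\in\{0,1\}^B .
\end{equation}
A window $V$ is \emph{closed} if $V^\circ=V$. In that case $\mu_V$ is the exact posterior of $X_V$ given $Y_V$. The centralized filter corresponds to the window of all sites up to time $k$. Given a closed $V$ and a nonempty target $J\subseteq V$, the problem is to sample the marginal $\mu_V|_J$ at a cost that does not depend on $V$.

\section{MAIN RESULTS}

\subsection{Exploration of Disagreements}

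Fix a window $B$, a set $I\subseteq B$ of seeds, and $x,x'\in\{0,1\}^B$. We look for a small set of disagreements on which $x$ and $x'$ can be exchanged without changing $\mu_B(x)\mu_B(x')$.

Each site $u$ has three symbols: the \emph{literals} $(u,0),(u,1)$ and the \emph{tag} $(u,*)$. Partial assignments are identified with sets of literals, and such a set is \emph{true} if $x$ agrees with it. To \emph{check} $u$ is to ask whether $x_u=x'_u$ and, only if they differ, to record $x_u$. The exploration maintains the set $R$ of checked sites, the set $S\subseteq R$ of disagreements found, and a family $\A$ of sets of symbols.

A site $j\in B^\circ$ is \emph{open} if $\fam(j)\not\subseteq R$ and either $j\in S$, or there is an assignment $b$ to $\pa(j)\setminus S$ such that
\begin{equation}\label{eq:open}
q_j(x_S,b)\ne q_j(x'_S,b)\quad\text{and $b$ contains no member of $\A$.}
\end{equation}
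Start with $\A=\emptyset$ and check the seeds. Then repeat the first applicable step below, breaking ties by fixed orders, until neither applies.
\begin{itemize}
\item \emph{Query.} If a heavy set exists, take the least $s$ for which there is an $s$-heavy set, and an inclusion-maximal $s$-heavy set $L$. Ask whether $L$ is true. If it is, add $\A_s(L)$. Otherwise add $\{L\}$.
\item \emph{Probe.} If an open site exists, take the first one, $j$, and check all of $\fam(j)\setminus R$. If $j\notin S$ and no new disagreement is found, add $\{b\cup\{(j,*)\}\}$, with $b$ as in \eqref{eq:open}.
\end{itemize}
These rules make sense for any sequence of answers. They define a decision tree that does not depend on the readings.

\begin{lemma}\label{lem:struct}
At all times, $\A$ is an antichain, $w(\A_s(L))\le1/(2\ell)$ for all $s,L$, and heavy sets contain no tag. A true answer to a query increases $w(\A)$ by at least $1/(8\ell)$. Every other addition increases it by at least $\lambda/2$. The exploration terminates.
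\end{lemma}
\begin{proof}See Appendix A.\end{proof}

A \emph{transcript} $\tau$ is a complete sequence of answers. It determines the final $R,S,\A$. Give each agreement and each false answer the factor $1-\lambda$, each of the two kinds of disagreement the factor $\lambda/2$, and each true answer the factor $\lambda$. For a node of the tree, let $Q$ be the product of the factors leading to it. Then $\sum_\tau Q(\tau)=1$.

Say that $x$ \emph{fits} $\tau$ if $(x,x^S)$ produces $\tau$. Define
\[
\psi_\tau(x)=\mathbf 1\{x\text{ fits }\tau\}\,\min\Bigl\{1,\frac{\mu_B(x^S)}{\mu_B(x)}\Bigr\},
\]
with $\psi_\tau(x)=0$ if $\mu_B(x)=0$.

\begin{lemma}\label{lem:swap}
Let $\tau$ be a transcript.
\begin{enumerate}
\item[(i)] If $(x,x')$ produces $\tau$, then $(x^S,x'^S)$ produces a transcript with the same $R$, $S$ and $Q$. For $j\in B^\circ$,
\[
\bigl(P_j(x^S),P_j(x'^S)\bigr)=\begin{cases}\bigl(P_j(x'),P_j(x)\bigr),&\fam(j)\subseteq R,\\ \bigl(P_j(x),P_j(x')\bigr),&\text{otherwise.}\end{cases}
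\]
In particular, $\mu_B(x^S)\mu_B(x'^S)=\mu_B(x)\mu_B(x')$.
\item[(ii)] Let $\mu_B(x)>0$ and $U\subseteq B$, and draw $Z'$ from $\mu_B$ conditioned on $Z'_U=x_U$. Then $(x,Z')$ produces $\tau$ with probability at most $\psi_\tau(x)$.
\item[(iii)] On the support of $\mu_B$, $\psi_\tau(x)$ depends on $x$ only through $x_R$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

Call a law on $\{0,1\}^B$ \emph{admissible} if the conditional probabilities of each site $v$, given the earlier sites of $B$, are at least $\delta$, and equal $P_v$ when $v\in B^\circ$. The true law of $X_B$ is admissible. The next estimate is the key to the paper.

\begin{lemma}\label{lem:tail}
Let Assumptions \ref{a1}--\ref{a3} hold. If $X$ has an admissible law and the readings are generated from $X$, then every transcript $\tau$ with seed set $I$ satisfies
\[
\E\,\psi_\tau(X)\le(1-\lambda)^{-4|I|}\,Q(\tau)^4 .
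\]
For a single seed, the right side is at most $2Q(\tau)^4$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

If $B$ is not closed, then $\mu_B$ uses a wrong prior at the sites outside $B^\circ$. Its samples still obey a similar bound.

\begin{lemma}\label{lem:mismatch}
Let Assumptions \ref{a1}--\ref{a3} hold. Generate the readings from the true network and then draw $Z$ from $\mu_B$. Every transcript $\tau$ with a single seed satisfies $\E\,\psi_\tau(Z)\le2Q(\tau)^2$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

\subsection{The Filter and Its Accuracy}

Let $V$ be closed, $v\in V$ and $M\ge1$. Consider the decision tree in $V$ with seed $v$. Let $B_v(M)$ consist of $v$ and all families probed at nodes with $Q\ge1/M$. Such nodes have depth at most $\lambda^{-1}\ln M$, and there are at most $M$ of them at each depth. Hence
\begin{equation}\label{eq:size}
|B_v(M)|\le\ell M(1+\lambda^{-1}\ln M).
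\end{equation}

\begin{proposition}\label{prop:local}
Under Assumptions \ref{a1}--\ref{a3}, if $\bigcup_{v\in J}B_v(M)\subseteq B\subseteq V$, then $\E\bigl\|\mu_V|_J-\mu_B|_J\bigr\|\le2|J|/M^3$.
\end{proposition}
\begin{proof}See Appendix E.\end{proof}

It remains to sample $\mu_B$. For $v\in B$, let $\mathcal L_v$ list the nonempty sets $S$ of the transcripts in $B$ with seed $v$ and $Q\ge1/M$. There are at most $M$ of them, and each contains $v$. The \emph{flip chain} of $B$ has a rate-one Poisson clock for each pair $(v,S)$ with $S\in\mathcal L_v$. When that clock rings, the state $z$ moves to $z^S$ with probability $\min\{1,\mu_B(z^S)/\mu_B(z)\}$.

Let $v_1<\dots<v_N$ be the sites of $B$. Starting from the empty configuration, the \emph{sampler} does the following for $j=1,\dots,N$.
\begin{enumerate}
\item Draw $z_{v_j}$ with probability proportional to $P_{v_j}(z)H_{v_j}(Y_{v_j}|z_{v_j})$, using $1/2$ in place of $P_{v_j}$ if $v_j\notin B^\circ$.
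\item Run the flip chain of the window $\{v_1,\dots,v_j\}$ for time $T$.
\end{enumerate}

\begin{proposition}\label{prop:sample}
Let Assumptions \ref{a1}--\ref{a3} hold and $0<\varepsilon<1$. Take $T=\ln(N/(\delta\varepsilon))$ and $M=2N^3/(\delta\varepsilon)^2$. Then the conditional law $\hat\mu$ of the output given the readings satisfies $\E\|\hat\mu-\mu_B\|\le\varepsilon$. The expected number of arithmetic operations is $O(KN^3MT)$.
\end{proposition}
\begin{proof}See Appendix F.\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $V$ be closed, and let $\emptyset\ne J\subseteq V$ and $0<\varepsilon<1$. There are a window $B\subseteq V$ of size $\widetilde O(|J|^{4/3}\varepsilon^{-1/3})$ and a randomized algorithm that reads only $Y_B$, uses $\widetilde O(|J|^8\varepsilon^{-4})$ arithmetic operations in expectation, and outputs $\hat Z\in\{0,1\}^J$ with
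\[
\E\bigl\|\Pp(\hat Z\in\cdot\mid Y_V)-\Pp(X_J\in\cdot\mid Y_V)\bigr\|\le\varepsilon .
\]
For fixed $K,\delta$, the window and the lists are computed offline, from the rules and a membership test for $V$, in time polynomial in $n$, $|J|$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Take $B=\bigcup_{v\in J}B_v(M_0)$ with $M_0=(4|J|/\varepsilon)^{1/3}$. Run the sampler with accuracy $\varepsilon/2$ and keep the coordinates in $J$. The error, size and online cost follow from Propositions \ref{prop:local} and \ref{prop:sample} and from \eqref{eq:size}. Offline, only the polynomially many tree nodes above the cutoffs for $Q$ are expanded. At each of them, $|\A|$ is at most the depth, and heavy sets are subsets of members of $\A$. An open site lies in $S$ or has a parent in $S$, which leaves at most $(n+1)|S|$ candidates.
\end{proof}

Now place at each gene a processor that holds the readings of that gene. Let the undirected communication graph contain all regulatory links, and write $d$ for its distance. With one exchange per step, a reading travels one hop per step. Whatever the protocol and the message size, node $i$ at time $k$ can therefore use only the readings in
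\[
V_{i,k}=\{(j,t):t+d(i,j)\le k\}.
\]
Let $e^*_{i,k}$ be the least probability of error in estimating $X_i(k)$ from all of these readings.

\begin{theorem}\label{thm:dist}
Under Assumptions \ref{a1}--\ref{a3}, for every $\varepsilon\in(0,1)$ there is a protocol with one exchange per step such that
\[
\Pp\bigl(\hat X_i(k)\ne X_i(k)\bigr)\le e^*_{i,k}+\varepsilon\qquad\text{for all $i$ and $k$.}
\]
Each estimate takes $\widetilde O(\varepsilon^{-6})$ expected online operations. It uses $\widetilde O(\varepsilon^{-1/3})$ readings, all within $O(\log(2/\varepsilon))$ hops and time steps.
\end{theorem}
\begin{proof}
A parent is one step earlier and at most one hop farther away, so $V_{i,k}$ is closed. Apply Theorem \ref{thm:main} with $J=\{(i,k)\}$ and accuracy $\varepsilon/3$. Relay the required readings along shortest paths, so that they arrive by time $k$. The mean of $\lceil9/\varepsilon^2\rceil$ independent outputs differs from the posterior probability by at most $\varepsilon/3+\varepsilon/6$ in expectation. Thresholding it at $1/2$ increases the probability of error by at most twice this amount.

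At a tree node with $Q\ge1/M_0$ we have $|S|\le\log_2M_0$. Every probed family meets $S$, and every site of $S$ other than the seed lies in a family probed earlier. So each site of the window is joined to the seed by at most $\log_2M_0$ families. Each family spans at most two hops and one time step.
\end{proof}

\begin{remark}
Taking instead all sites up to time $k$ gives the centralized error plus $\varepsilon$, after $O(\log(2/\varepsilon))$ further exchanges. In both cases the total traffic per step is $\widetilde O(n\varepsilon^{-1/3})$ readings. We do not bound the load of an individual link. Unlike in \cite{YangHuang}, each sensor observes one gene, and readings, or their likelihood ratios, are relayed.
\end{remark}

\begin{remark}
Assumption \ref{a3} does not involve $\varepsilon$ or $n$. A majority vote at each gene has a small but fixed error rate. It therefore misreads a positive fraction of a large network, and in general it does not approach the optimal error.
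\end{remark}

\subsection{Necessity of Sensor Redundancy}

\begin{theorem}\label{thm:lower}
Fix $\varrho\in(0,1/2)$, and let $\delta$ be sufficiently small in terms of $\varrho$. Suppose that every gene has $r$ bit-flip sensors with error $\varrho$, where
\[
1\le r\le\frac{\ln(1/\delta)}{3\ln(1/\varrho)} .
\]
Then for every integer $b\ge1$ there are a network satisfying Assumptions \ref{a1} and \ref{a2} with $K=2$ and a gene $c$ with the following property. For all $k\ge1$, all sets $B$ of at most $b$ sites up to time $k$, and all $[0,1]$-valued functions $g$,
\[
\E\bigl|g(Y_B)-\Pp(X_c(k)=1\mid\text{all readings up to time }k)\bigr|\ge\delta/10 .
\]
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

\section{Example}

Let $K=3$. Genes $v,h,u_1,\dots,u_m$ have no regulators, and $c_j$ is a perturbed copy of $v\wedge h\wedge u_j$ one step later. When $h=0$, the targets say nothing about the hub $v$. Two posterior samples then disagree at $v$ with a probability that does not vanish as $m$ grows. They also disagree at a positive fraction of the $u_j$, so the ordinary disagreement component of $v$ has size of order $m$.

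Explore from $v$, and suppose that no other disagreement is met. Each probe adds a set $\{(h,1),(u_j,1),(c_j,*)\}$. After $\lceil1/(16\alpha^2)\rceil$ probes, $\{(h,1)\}$ is heavy and is queried. If $h=0$, the exploration stops with $S=\{v\}$, however large $m$ is. If $h=1$, it visits every target. In that case the targets themselves act as sensors for $v$, and Lemma \ref{lem:tail} makes this transcript exponentially unlikely in $m$.

\section{Conclusion}

For BCNs with bounded in-degree and perturbed, separated rules, a number of sensors per gene that is independent of the size and wiring of the network makes near-optimal estimation local and polynomial. For local estimation, its dependence on $\delta$ has the right order. The constants in \eqref{eq:const} are far from practical values. We leave open the best dependence on $K$, the treatment of unmeasured genes, and whether the separation requirement in Assumption \ref{a2} can be removed.

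\appendix

\section{Proof of Lemma \ref{lem:struct}}
\begin{proof}
We argue by induction over additions. A tag $(j,*)$ is introduced at most once, because $\fam(j)\subseteq R$ afterwards. Suppose that each tag lies in at most one member. Since $\alpha<1/(4\ell)$, a heavy set lies in at least two members, so it has no tag. Adding $\A_s(L)$ replaces each member $g$ concerned by $g\setminus L$. Thus each tag still lies in at most one member.

Let $\F$ be the family being added. Its members have a common size $u$, and none contains a member of $\A$. For a query, this holds because they are proper subsets of members of an antichain. For a probe, it follows from \eqref{eq:open} and from the tag being new. Hence $\A$ remains an antichain.

Only the weights $w(\A_u(L'))$ can increase. Before the addition they are below $1/(4\ell)$, because either no heavy set exists or $u<s$. If $\F$ is a single set, the increase is at most $\alpha$. If $\F=\A_s(L)$, the increase is zero when $L'$ meets $L$. Otherwise it is $w(\A_s(L\cup L'))$, which is below $1/(4\ell)$ by the maximality of $L$. This preserves the bound $1/(2\ell)$.

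The deleted members have total weight at most
\[
\sum_{g\in\F}\alpha^{|g|}\sum_{s>|g|}w(\A_s(g))\le w(\F)/2 .
\]
So $w(\A)$ increases by at least $w(\F)/2$, which gives both stated increments. Finally, $w(\A)$ is bounded on a finite window and every probe enlarges $R$, so the exploration terminates.
\end{proof}

\section{Proof of Lemma \ref{lem:swap}}
\begin{proof}
Let $\Phi$ consist of the recorded values on $S$ and the literals of the queries answered true. If $(x,x')$ produces $\tau$, then induction over additions gives the following facts.
\begin{itemize}
\item[(a)] The symbols of a member of $\A$, or of a queried set, belong to distinct sites of $R\setminus S$. A member has at most $K$ literals and at most one tag.
\item[(b)] Every untagged member of $\A$ is false. It is either a query answered false, or the result of removing true literals from a false member.
\item[(c)] If a member has the tag $(j,*)$, then $j\notin S$ and its literals belong to $\pa(j)$. Together with $\Phi$, they determine an assignment $z$ to $\pa(j)$ with $q_j(z)\ne q_j(z^S)$. Indeed, all of $\fam(j)$ was checked when the tag was introduced, and only literals of $\Phi$ have been removed since.
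\end{itemize}

(i) Condition \eqref{eq:open} is symmetric in $x_S$ and $x'_S$, and by (a) no query involves $S$. So $(x^S,x'^S)$ runs through the same steps, with the recorded values complemented.

If $\fam(j)\subseteq R$, then $x^S=x'$ on $\fam(j)$, which gives the first case. Otherwise $j\notin S$, because $j$ is not open at the end. Let $b$ be the restriction of $x$, or of $x'$, to $\pa(j)\setminus S$. By (a) and (b), it contains no member of $\A$. Since $j$ is not open, $q_j(x_S,b)=q_j(x'_S,b)$, which gives the second case. The sensor factors at $S$ are exchanged and the others are unchanged, so the product identity follows.

(ii) The transcript depends only on the two restrictions to $R$. So the probability is zero unless $x$ fits $\tau$ and $S\cap U=\emptyset$. In that case $z'\mapsto z'^S$ is injective and preserves the conditioning. By (i), $\mu_B(z')=\mu_B(z'^S)\mu_B(x^S)/\mu_B(x)$ whenever $(x,z')$ produces $\tau$. Summing over these $z'$ proves the bound.

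(iii) Whether $x$ fits $\tau$ depends only on $x_R$. If it does, apply (i) to $(x,x^S)$. The factors with $\fam(j)\not\subseteq R$ then cancel in $\mu_B(x^S)/\mu_B(x)$.
\end{proof}

\section{Proof of Lemma \ref{lem:tail}}
\begin{proof}
We may assume that some configuration fits $\tau$. Let $p_v(x)$ be the conditional probabilities of the admissible law. Put $G_v(x)=\sqrt{P_v(x)P_v(x^S)}$ for $v\in B^\circ$, and $G_v=p_v$ otherwise. Using $\min\{1,a\}\le\sqrt a$ and averaging over the readings, we get
\begin{equation}\label{eq:killed}
\E\,\psi_\tau(X)\le\beta_0^{|S|}\sum_{x\text{ fits }\tau}\ \prod_{v\in B}G_v(x).
\end{equation}
Each $G_v$ depends only on sites up to $v$ and is at least $\delta$. By Cauchy--Schwarz, its sum over $x_v$ is at most one. So we can generate $x$ site by site with probabilities $G_v$, killing the process with the missing probability.

Choose a maximal subfamily $\mathcal M\subseteq\A$ whose members use pairwise disjoint sets of sites. Kill the process also when it violates a literal of $\Phi$, or makes an untagged member of $\mathcal M$ true. By fact (b), the sum in \eqref{eq:killed} is at most the probability of survival.

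For $g\in\mathcal M$, let $\phi_g=1$ once a literal of $g$ has come out false or all sites of $g$ have been generated. Until then, let $\phi_g=1-\delta^{a+2}/2$, where $a$ is the number of its literals not yet generated. We claim that $\mathbf 1\{\text{alive}\}\prod_g\phi_g$ is a supermartingale. Each site affects at most one $\phi_g$, and there are two cases.
\begin{itemize}
\item The site carries a literal of $g$. With probability at least $\delta$ the literal comes out true, and then either the process is killed or $\phi_g$ becomes $1-\delta^{a+1}/2$. The expected new value is at most $1-\delta^{a+2}/2$.
\item The site is the tag site $j$ of $g$, all literals of $g$ are true, and the process is alive. By fact (c), Assumption \ref{a2} and \eqref{eq:bc}, it survives this site with probability at most $1-\delta^2/2$. This is the current value of $\phi_g$.
\end{itemize}
Initially $\phi_g\le1-\gamma$, and at the end $\phi_g=1$. The probability of survival is therefore at most $e^{-\gamma|\mathcal M|}$.

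The members containing a given symbol have total weight at most $\alpha$. Indeed, by Lemma \ref{lem:struct}, either the singleton is the only such member or their weight is at most $\alpha/2$. Every member of $\A$ uses one of the at most $\ell|\mathcal M|$ sites of $\mathcal M$, and each site has three symbols. Hence $|\mathcal M|\ge w(\A)/(3\ell\alpha)$.

Let $t$ count the true answers and $f$ the other additions. By Lemma \ref{lem:struct}, the identity $\gamma/\alpha=96\ell^3/\sqrt\alpha$ and the inequality $\ln(1/\alpha)\le1/\sqrt\alpha$,
\[
\gamma|\mathcal M|\ge\frac{32\ell^2}{\sqrt\alpha}\Bigl(\frac{f\lambda}2+\frac t{8\ell}\Bigr)\ge8\ell\lambda f+4t\ln\frac1\lambda .
\]
Consequently
\begin{equation}\label{eq:upper}
\E\,\psi_\tau(X)\le\bigl[(\lambda/4)^{|S|}\,\lambda^t\,e^{-2\ell\lambda f}\bigr]^4 .
\end{equation}

A probe without an addition either treats a site of $S$ or finds a new one, so there are at most $2|S|$ such probes. Apart from the checks of the seeds, at most $\ell(f+2|S|)$ answers therefore carry the factor $1-\lambda\ge e^{-2\lambda}$. Since $e^{-4\ell\lambda}\ge1/2$,
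\[
(1-\lambda)^{-|I|}Q(\tau)\ge(\lambda/2)^{|S|}\lambda^te^{-2\ell\lambda(f+2|S|)}\ge(\lambda/4)^{|S|}\lambda^te^{-2\ell\lambda f}.
\]
Together with \eqref{eq:upper}, this proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:mismatch}}
\begin{proof}
Let $R$ be the checked set of $\tau$, and write $X$ for the true configuration on $B$. Explore the pair $(X,Z)$ with seed set $R$. If this gives a transcript $\sigma$ with disagreement set $D$, then $Z$ and $X^D$ agree on $R$, and both lie in the support of $\mu_B$. By Lemma \ref{lem:swap}(ii) and (iii),
\[
\E\,\psi_\tau(Z)\le\sum_\sigma a_\sigma,\qquad a_\sigma=\E\bigl[\psi_\sigma(X)\,\psi_\tau(X^D)\bigr].
\]
We bound $a_\sigma$ in two ways. First, $Q(\tau)\le(1-\lambda)^{|R|}$, so Lemma \ref{lem:tail} gives
\[
a_\sigma\le\E\,\psi_\sigma(X)\le Q(\tau)^{-4}Q(\sigma)^4 .
\]
Second, use $\psi_\sigma(x)\le\mu_B(x^D)/\mu_B(x)$ and substitute $z=x^D$. With $p_v$ the conditional probabilities of $X$, and with $\psi_\tau$ evaluated at the readings $y$,
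\[
a_\sigma\le\sum_{z,y}\ \prod_{v\in B^\circ}P_v(z)\prod_{v\in B\setminus B^\circ}p_v(z^D)\prod_{v\in B}H_v(y_v|z_v)\ \psi_\tau(z).
\]
The first two products define an admissible law for $z$. So Lemma \ref{lem:tail} gives $a_\sigma\le2Q(\tau)^4$.

The geometric mean of the two bounds, with exponents $1/4$ and $3/4$, gives $a_\sigma\le2Q(\tau)^2Q(\sigma)$. Now sum over $\sigma$.
\end{proof}

\section{Proof of Proposition \ref{prop:local}}
\begin{proof}
First let $J=\{v\}$. Given the readings, $X=X_V$ has law $\mu_V$. Draw $Z$ independently from $\mu_B$, and explore $(X_B,Z)$ in $B$ with seed $v$. Let $\mathcal G$ be the event that the transcript has $Q\ge1/M$. By Lemmas \ref{lem:swap}(ii) and \ref{lem:tail},
\[
\Pp(\mathcal G^c)\le\sum_{\tau:\,Q(\tau)<1/M}2Q(\tau)^4\le2/M^3 .
\]

Extend $Z$ by $X$ outside $B$. On $\mathcal G$, the exploration in $V$ takes exactly the same steps. Indeed, any site that it probes has its family in $B_v(M)\subseteq B$, so that site is also the first open site in $B$. Lemma \ref{lem:swap}(i) therefore applies to every $j\in V$. The factors that it exchanges have $\fam(j)\subseteq R\subseteq B$, so they occur in both $\mu_V$ and $\mu_B$. Thus $(X,Z)\mapsto(X^S,Z^S)$ is an involution of $\mathcal G$ that preserves $\mu_V\otimes\mu_B$ and exchanges $X_v$ with $Z_v$. It follows that
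\[
|\mu_V(z_v=1)-\mu_B(z_v=1)|\le\Pp(\mathcal G^c\mid Y_V).
\]

For general $J$, couple the coordinates one at a time. The distance is at most the sum over $v\in J$ of the expected differences between the two conditional laws at $v$, given the true values of the earlier sites of $J$. This conditioning amounts to placing noiseless sensors at those sites. It preserves Assumption \ref{a3} and leaves the windows unchanged. Hence each term is at most $2/M^3$.
\end{proof}

\section{Proof of Proposition \ref{prop:sample}}
\begin{proof}
Fix a window $B$ and the readings, and write $\mu=\mu_B$. The flip chain is reversible on the support of $\mu$, with Dirichlet form
\[
\mathcal E(f)=\sum_{v\in B}\sum_{S\in\mathcal L_v}\ \sum_{z:\,z_v=1}\min\{\mu(z),\mu(z^S)\}\bigl(f(z)-f(z^S)\bigr)^2 .
\]
Let $\eta$ be the sum of $\sum_z\mu(z)\psi_\tau(z)$ over all seeds $v\in B$ and all their transcripts with $Q(\tau)<1/M$. By Lemma \ref{lem:mismatch}, $\E\eta\le2|B|/M$. We claim that
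\begin{equation}\label{eq:wpi}
\Var_\mu f\le\mathcal E(f)+\eta\,(\osc f)^2 .
\end{equation}

Fix $v$. Draw $Z$ from $\mu$, and let $Z'$ be a conditionally independent copy given the sites before $v$. Condition on those sites for the moment. Let $\pi=\Pp(Z_v=1)$ and $\theta=\E[f(Z)\mid Z_v=1]-\E[f(Z)\mid Z_v=0]$, with $\theta=0$ if $\pi\in\{0,1\}$. Let $E_a=\{Z_v=a,\ Z'_v=1-a\}$, and let $\mathcal G$ be the event that the exploration of $(Z,Z')$ from $v$ has $Q\ge1/M$.

By Lemma \ref{lem:swap}(i), exchange on $S$ is a measure-preserving bijection from $E_1\cap\mathcal G$ to $E_0\cap\mathcal G$. In particular, $\Pp(E_1\setminus\mathcal G)=\Pp(E_0\setminus\mathcal G)$. Therefore
\[
\pi(1-\pi)|\theta|=\bigl|\E[f(Z);E_1]-\E[f(Z);E_0]\bigr|\le\E\bigl[|f(Z)-f(Z^S)|;E_1\cap\mathcal G\bigr]+\osc f\cdot\Pp(E_1\setminus\mathcal G).
\]
Since $\Pp(E_1)=\pi(1-\pi)$, Cauchy--Schwarz gives
\[
\pi(1-\pi)\theta^2\le\E\bigl[(f(Z)-f(Z^S))^2;E_1\cap\mathcal G\bigr]+(\osc f)^2\,\Pp(\mathcal G^c).
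\]
Average over the conditioning and sum over $v$. The left sides add up to $\Var_\mu f$, by the martingale decomposition of the variance. The probability that $E_1\cap\mathcal G$ occurs with $Z=z$ and a given $S$ is at most $\mu(z)$. By the bijection, it is also at most $\mu(z^S)$. Finally, by Lemma \ref{lem:swap}(ii), the probabilities of $\mathcal G^c$ add up to at most $\eta$. This proves \eqref{eq:wpi}.

Suppose that the chain starts from a density $f_0\le1/\delta$ with respect to $\mu$. Its density $f_t$ at time $t$ satisfies $\osc f_t\le1/\delta$ and $\frac{d}{dt}\Var_\mu f_t=-2\mathcal E(f_t)$. By \eqref{eq:wpi}, $\Var_\mu f_T\le(e^{-2T}+\eta)/\delta^2$. So the distance to $\mu$ at time $T$ is at most $(e^{-T}+\sqrt\eta)/(2\delta)$.

Let $\mu_j$ be the measure \eqref{eq:mu} of the window $\{v_1,\dots,v_j\}$. Applied to $\mu_{j-1}$, step 1 of the sampler gives a density with respect to $\mu_j$ that is inversely proportional to the normalizing sum of that step. This sum lies between $\delta$ and $1$ times $H_{v_j}(Y_{v_j}|0)+H_{v_j}(Y_{v_j}|1)$, so the density is at most $1/\delta$. Markov kernels do not increase total variation distance, so the errors of the stages add:
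\[
\E\|\hat\mu-\mu_B\|\le\frac N{2\delta}\Bigl(e^{-T}+\sqrt{2N/M}\Bigr)=\varepsilon .
\]
The expected number of proposed flips is at most $N^2MT$, and each costs $O(KN)$ operations.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $D=C\delta^{-1}\ln(e/\delta)$, where $C=C(\varrho)$ is chosen below. Take a random graph on $m$ vertices in which each edge is present independently with probability $D/m$, and let $m\to\infty$. The network has three kinds of genes.
\begin{itemize}
\item Each vertex is a gene without regulators, equal to $1$ with probability $\delta$.
\item Each edge is a gene regulated by its endpoints. It equals $1$ with probability $3/4$ if both were $1$, and with probability $1/4$ otherwise.
\item The gene $c$ copies vertex $1$ with flip probability $\delta$.
\end{itemize}
Initially all genes are independently $1$ with probability $\delta$. The vertex genes at time $k-1$ and the other genes at time $k$ are jointly independent of all remaining sites, so only they matter, and their law does not depend on $k$. Posteriors below are computed with the graph known, and expectations include the graph. The combined sensor channel satisfies
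\[
\chi:=\sum_y\frac{H(y|1)^2}{H(y|0)}\le\varrho^{-r}\le\delta^{-1/3}.
\]

\emph{All readings.} Let $\rho_u$ be the posterior probability that vertex $u$ equals $1$, given the vertex and edge readings. Let $\Gamma$ be the set of vertices equal to $1$, so that $|\Gamma|=(1+o(1))\delta m$ with high probability. Mark a pair of vertices if it is an edge whose first sensor reports $1$. Given $\Gamma$, pairs are marked independently, with probability $a'D/m$ inside $\Gamma$ and $aD/m$ elsewhere. Here $0<a<a'$ depend only on $\varrho$.

Put $\Theta=D\delta^2m/2$, and consider vertex sets of size $\lfloor\delta m\rfloor$. With high probability one of them contains $(a'-o(1))\Theta$ marked pairs. A set with at most $\delta m/2$ vertices in $\Gamma$ contains at most $(a+(a'-a)/4)\Theta$ marked pairs in expectation. By the Chernoff bound, it reaches $(a+a')\Theta/2$ with probability at most $e^{-\kappa\Theta}$, where $\kappa=\kappa(\varrho)>0$. There are at most $e^{\delta m\ln(e/\delta)}$ sets. Hence, for $C=4/\kappa$, the set $\hat\Gamma$ with the most marked pairs satisfies
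\[
\E\sum_{u\in\hat\Gamma}\rho_u=\E|\hat\Gamma\cap\Gamma|\ge(1/2-o(1))\delta m .
\]
Cauchy--Schwarz and symmetry give $\E\rho_1^2\ge(1/4-o(1))\delta$. Let $p$ be the posterior probability that $c$ equals $1$, given all readings. For small $\delta$ and large $m$,
\begin{equation}\label{eq:global}
\E p^2\ge\E\bigl(\delta+(1-2\delta)\rho_1\bigr)^2\ge\delta/5 .
\end{equation}

\emph{Nearby readings.} The ball of radius $b$ around vertex $1$ converges in law to a Galton--Watson tree with Poisson$(D)$ offspring. Consider such a tree of depth $h$. Give the observer the vertex readings and the exact edge values, which can only increase the second moment of the posterior at the root. Call this second moment $\delta^2\xi_h$. It is at most $\delta^2(1-\delta)^{-1}\E_0\Lambda^2$, where $\Lambda$ is the likelihood ratio of root value $1$ against $0$, and $\E_0$ is the expectation given root value $0$.

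Suppose that the subtree of a child gives that child the posterior $\rho$. The joining edge is then Bernoulli$(1/4+\rho/2)$ if the root is $1$, and Bernoulli$(1/4)$ if the root is $0$. So each child contributes the factor $1+\frac43\E\rho^2$ to $\E_0\Lambda^2$. Therefore
\[
\xi_0\le2\chi,\qquad \xi_{h+1}\le2\chi\exp\bigl(\tfrac43D\delta^2\xi_h\bigr).
\]
For small $\delta$ we have $\frac{16}3D\delta^2\chi\le\ln2$, so $\xi_h\le4\chi$ for all $h$.

Let $\pi$ be the posterior probability that $c$ equals $1$, given the readings in the ball. Let $p'$ be this probability when the reading of $c$ is included. Then $\E\pi^2\le2\delta^2+8\chi\delta^2+o(1)$. By convexity,
\[
\E[p'^2\mid\pi]=\pi^2\sum_y\frac{H(y|1)^2}{\pi H(y|1)+(1-\pi)H(y|0)}\le\chi\pi^2 .
\]
Thus $\E p'^2\le10\delta^{4/3}+o(1)\le\delta/10$. By \eqref{eq:global}, we can fix a graph for which $\E p^2-\E p'^2\ge\delta/10$.

Now let $|B|\le b$. Only the reading of $c$, and the readings connected to vertex $1$ through edge genes in $B$, affect $\E[p\mid Y_B]$. All of these are used by $p'$. Hence $\E(\E[p\mid Y_B])^2\le\E p'^2$, and
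\[
\E|g(Y_B)-p|\ge\E\bigl(g(Y_B)-p\bigr)^2\ge\E p^2-\E\bigl(\E[p\mid Y_B]\bigr)^2\ge\delta/10 .\qedhere
\]
\end{proof}

\end{document}
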